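# Equivalent Besov Seminorms Give Different Rates for Inverting the Radon Transform

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lee and Lucier obtained wavelet-vaguelette shrinkage from a least-squares problem with a $B^{1/2}_{1,1}$ penalty by passing to equivalent norms, and they improved it by averaging over translations and rotations. We show that the first step can cost a power of the white noise level $\sigma$, and that the second cannot win it back. Our images are planar and piecewise constant, with edges slightly smoother than $C^{3/2}$ and finitely many nontangential corners and junctions. If the Besov seminorm is defined by first differences, the exact minimizer over trigonometric polynomials, with explicit degree and penalty parameter, has mean square error $\sigma^{3/4}$ up to logarithms. No method has a better exponent on this class. If the seminorm is defined by wavelet coefficients or by second differences, then for every nonzero image in the class the squared error is at least of order $\sigma^{2/3}$, with probability tending to one, however the parameter is chosen. Finally, any translation-rotation average of shrinkage with deterministic level-dependent thresholds has mean square error at least of order $(\sigma^2\log(1/\sigma))^{1/3}$. The wavelets are assumed orthonormal, compactly supported, and $C^1$.

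*Index Terms*—Radon transform, Besov spaces, variational problems, wavelet shrinkage, cycle spinning, lower bounds.

## I. INTRODUCTION

Much of the information in a tomographic image is carried by its edges, and edges are what suffer when noise is suppressed. We consider the model

$$(1)\qquad Y=\mathcal Rf+\sigma W,$$

where $\mathcal R$ is the planar Radon transform, $W$ is Gaussian white noise, and $f$ is to be reconstructed on $\Omega=[0,1]^2$. We write $L=\log(1/\sigma)$.

In [16] Lee and Lucier proposed minimizing

$$(2)\qquad \|Y-\mathcal Rg\|^2+2\gamma N(g),$$

where $N$ is a Besov seminorm. Their error analysis singles out the space $B^{1/2}_{1,1}(\mathbb R^2)$. They replace both terms of (2) by equivalent sequence norms, after which the minimizer is Donoho's wavelet-vaguelette shrinkage [13]. They then average this estimator over translations and rotations, which in their noisiest experiment reduces the error by more than half. We ask how much is lost in passing to equivalent norms, and how much of the loss averaging can recover.

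We answer these questions on a class $\mathcal E(A)$ of piecewise constant images, defined in Section IV. It includes phantoms built from ellipses and polygons whose boundaries meet only at nonzero angles. The simplest seminorm on $B^{1/2}_{1,1}$ is

$$(3)\qquad J(g)=\int_{\mathbb R^2}\int_{\mathbb R^2}\frac{|g(x)-g(y)|}{|x-y|^{5/2}}\,dx\,dy .$$

Let $\tilde f_{N,\gamma}$ be the exact minimizer of (2) among trigonometric polynomials on $\Omega$ of degree at most $\lceil\sigma^{-3/4}\rceil$ (see Section V). We prove in Section VII that, with $\gamma=(\sigma L)^{3/4}$ and $\sigma$ small,

$$(4)\qquad \sup_{f\in\mathcal E(A)}E\|\tilde f_{J,\gamma}-f\|_2^2\le C\sigma^{3/4}L^{15/2}.$$

The method does not use $A$, the gray levels, or a bound on $f$. The exponent is the best possible: for $A$ larger than an absolute constant, we show in Section VIII that every estimator $\tilde f$ satisfies

$$(5)\qquad \sup_{f\in\mathcal E(A)}E\|\tilde f-f\|_2^2\ge c\,\sigma^{3/4}L^{-3/8}.$$

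Now change the seminorm and nothing else. Let $N$ be the wavelet seminorm of [16], its average over translations and rotations, or the seminorm defined by second differences. We prove in Section IX that for every nonzero $f\in\mathcal E(A)$ there is a $c>0$ such that

$$(6)\qquad \Pr\Big\{\inf_{\gamma>0}\|\tilde f_{N,\gamma}-f\|_2^2\ge c\,\sigma^{2/3}\Big\}\to1\quad\text{as }\sigma\to0 .$$

Thus even an oracle choice of $\gamma$ does not help. For each $\epsilon>0$, (6) also holds for a seminorm lying between $J$ and $(1+\epsilon)J$. The rate of convergence of (2) is therefore not determined by the function space.

Averaging does not close the gap. Apply to the vaguelette coefficients any deterministic, level-dependent rule $s$ that is odd and nondecreasing with $|s(t)|\le|t|$. Let $\tilde f_{\rm av}$ be the average of the results with respect to any probability measure on the rigid motions. We prove in Section X that for every nonzero $f\in\mathcal E(A)$ and small $\sigma$,

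$$(7)\qquad E\|\tilde f_{\rm av}-f\|_{L^2(\Omega)}^2\ge c\,(\sigma^2L)^{1/3},$$

with $c$ independent of the rules and of the measure. Soft thresholding attains this order without any averaging. So, once the thresholds are well chosen, averaging gains at most a constant factor.

Informally, the reason for the gap is as follows. Blurring an edge over a width $H$ costs about $H^2$ in the first term of (2), and it lowers the wavelet seminorm by about $H^{1/2}$. Removing the noise requires $\gamma\gtrsim\sigma$, so edges are blurred over a width of at least $\sigma^{2/3}$. The seminorm $J$ gives almost no reward for blurring, but it does penalize oscillation along an edge.

These results do not affect the optimality of shrinkage on Besov balls. We do not treat smoothly varying gray levels or the biorthogonal wavelets used in the experiments of [16], and we have not optimized the logarithm in (4).

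Other work on Besov penalties has mostly concerned Besov balls. Johnstone and Paul [15] give the exact order of the minimax risk in the wavelet-vaguelette sequence model, including the critical case studied in [16]. Hohage and Miller [14] analyze exact minimizers with wavelet penalties. For bounded functions of bounded variation, del Álamo and Munk [11] obtain squared error $\sigma^{2/3}$ up to logarithms. The closest predecessor of our lower bounds is the paper of Candès and Donoho [6]. They show that thresholding in a single wavelet-vaguelette system has worst-case exponent at most $2/3$ on piecewise $C^2$ images with $C^2$ edges, while curvelets attain the optimal exponent $4/5$ on that class. Our proof of (5) adapts their hypercube construction to rougher edges. In a single orthonormal basis the error can be bounded one coefficient at a time. That is no longer possible after the averaging introduced by Coifman and Donoho [8], because errors from different bases can cancel.

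Other authors have used penalties that do not involve wavelets. Buzzard et al. [3] computed with a difference seminorm for $B^1_\infty(L^1)$, motivated by the artifacts of wavelet seminorms. The functional (3) is the fractional total variation associated with the nonlocal perimeters of [5]; Bessas [1] studies it for denoising. Section VI localizes the calibration idea of Cabré [4] and Pagliari [17], and uses the resulting excess much as Burger and Osher [2] use a Bregman distance. For ordinary total variation, De Castro, Duval, and Petit [10] prove stability of piecewise constant solutions under a source condition, and Chatterjee and Goswami [7] prove fast denoising rates for images that are constant on rectangles. To our knowledge, (4), (6), and (7) are new.

## II. PRELIMINARIES

Throughout, $\sigma$ is sufficiently small. Positive constants $c$ and $C$ may depend on $A$ and on the wavelets. In Sections IX and X they may also depend on $f$ and $N$. We write $V(g)$ for the total variation of $g$ on $\mathbb R^2$, and $g_Q$ for the mean of $g$ on a set $Q$.

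Let $\hat g(\omega)=\int e^{-2\pi i\omega\cdot x}g(x)\,dx$, and let $[\cdot,\cdot]$ and $\|\cdot\|$ be the inner product and norm of $L^2([0,\pi]\times\mathbb R)$. The Fourier slice theorem gives

$$(8)\qquad [\mathcal Rg,\mathcal Rw]=\int|\omega|^{-1}\hat g\,\overline{\hat w}\,d\omega=\iint\frac{g(x)w(y)}{|x-y|}\,dx\,dy .$$

We put $\|g\|_{-1}=\|\,|\omega|^{-1}\hat g\|_2$, so that $|[\mathcal Rg,\mathcal Rw]|\le\|g\|_{-1}\|w\|_2$.

Suppose that $g$ is integrable and $|g|\le1$. Then $\|g(\cdot+h)-g\|_2^2\le2|h|V(g)$, and averaging over $|h|\le1/R$ yields

$$(9)\qquad \int_{|\omega|\ge R}|\hat g|^2\le CV(g)/R,\qquad R>0 .$$

We fix two even, nonnegative Schwartz functions of integral one: $\varrho$, supported in the unit disc, and $\eta$, whose Fourier transform is supported in the unit disc. Let $\varrho_H=H^{-2}\varrho(\cdot/H)$, and likewise for $\eta$. Since $|1-\hat\varrho(H\omega)|\le C\min(1,H^2|\omega|^2)$, summing (9) over dyadic shells gives

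$$(10)\qquad \|g*\varrho_H-g\|_{-1}^2\le CV(g)H^3,\qquad \|\mathcal R(g*\varrho_H-g)\|^2\le CV(g)H^2 .$$

The same bounds hold for $\eta$.

For $g$ vanishing outside $\Omega$, the fractional Sobolev inequality [12, Theorem 6.5] gives

$$(11)\qquad \|g\|_1\le\|g\|_{4/3}\le CJ(g).$$

Finally, suppose that $Q$ lies over an interval of length $\ell$ and has vertical sections of length at most $h\le\ell$. Then for every $x$,

$$(12)\qquad \int_Q\frac{dy}{|x-y|}\le Ch\log\frac{e\ell}{h}.$$

Indeed, the part of $Q$ where $|y_1-x_1|\le h$ has area at most $2h^2$ and contributes at most $Ch$. On the rest we use $|x-y|\ge|x_1-y_1|$.

## III. WAVELETS AND BESOV SEMINORMS

Let $\Phi$ and $\psi^{(i)}$, $i=1,2,3$, be the tensor-product scaling function and wavelets of an orthonormal, compactly supported, $C^1$ system. Such wavelets are orthogonal to affine functions [9, Section 5.5]. For $\lambda=(k,j,i)$ we write $|\lambda|=k$ and $\psi_\lambda=2^k\psi^{(i)}(2^k\cdot-j)$. We fix a coarsest level $k_0\ge0$ and let $\Pi_k$ be the projection onto the scaling functions of level $k$.

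Poincaré's inequality gives $\sum_{|\lambda|=k}\langle g,\psi_\lambda\rangle^2\le C4^{-k}\|\nabla g\|_2^2$. By duality,

$$(13)\qquad \Big\|\sum_{|\lambda|=k}c_\lambda\psi_\lambda\Big\|_{-1}\le C2^{-k}\Big(\sum c_\lambda^2\Big)^{1/2}.$$

We define the wavelet, averaged wavelet, and second-difference seminorms by

$$
\begin{aligned}
N^{w}(g)&=\sum_{k\ge k_0}2^{-k/2}\sum_{|\lambda|=k}|\langle g,\psi_\lambda\rangle|,\\
N^{a}(g)&=\int\!\int_{[0,1]^2}N^w\big((g\circ\theta)(\cdot+b)\big)\,db\,d\mu(\theta),\\
N^{d}(g)&=\iint|g(x+h)-2g(x)+g(x-h)|\,|h|^{-5/2}\,dx\,dh,
\end{aligned}
$$

where $\mu$ is any probability measure on the rotations. It is standard that these seminorms and $J$ become equivalent norms on $B^{1/2}_{1,1}$ when $\|g\|_1$ is added. We shall prove (6) for each of

$$(14)\qquad N^w,\quad N^a,\quad N^d,\quad J+\epsilon N^a,\quad J+\epsilon N^d\qquad(\epsilon>0\text{ fixed}).$$

Notice that $J\le J+\epsilon N^d\le(1+2\epsilon)J$.

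Each seminorm in (14), and $J$ itself, can be written as $N=\sum_kN_k$, where $N_k$ collects the wavelets of level $k$ and the differences with step $2^{-k}\le|h|<2^{1-k}$. Each $N_k(g)$ is a sum or integral of absolute values of linear expressions in $g$, and each expression involves only a set of diameter $C2^{-k}$. The expressions annihilate constants, so

$$(15)\qquad N_k(g)\le C2^{k/2}\min\big(\|g\|_1,\,2^{-k}V(g)\big),\qquad N(g)\le C\big(\|g\|_1V(g)\big)^{1/2}.$$

For $N^a$ and $N^d$, each $N_k$ is translation invariant. Their expressions also annihilate affine functions, so

$$(16)\qquad N_k(g)\le C2^{-3k/2}\|\nabla^2g\|_1 .$$

## IV. IMAGES WITH EDGES

Let $A\ge1$. We say that $f\in\mathcal E(A)$ if $|f|\le1$, $f$ vanishes outside $[1/4,3/4]^2$, and there is a set $Z$ of at most $A$ *junctions* with the following property. Put $d(x)=\min(1,\operatorname{dist}(x,Z))$. For each $x^0\notin Z$ there are Cartesian coordinates with origin $x^0$ in which, almost everywhere on the disc of radius $d(x^0)/A$ about $x^0$,

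$$(17)\qquad f=a_0+a_1\mathbf 1_{\{x_2>G(x_1)\}},\qquad a_1\ge0 .$$

Here $a_0,a_1$ are constants, and $G\in C^1(\mathbb R)$ satisfies

$$(18)\qquad |G'|\le1,\qquad\int_0^1\operatorname{osc}(t)\,t^{-3/2}\,dt\le A,\qquad \operatorname{osc}(t)=\sup_{|x-y|\le t}|G'(x)-G'(y)| .$$

Edges of class $C^\beta$ with $\beta>3/2$ are thus allowed, for suitable $A$.

We now fix a Whitney cover adapted to $f$. The function $r(x)=d(x)/(100A)$ has Lipschitz constant at most $1/100$. Take a maximal family of disjoint discs with centers $x^\nu\notin Z$ and radii $r_\nu/3$, where $r_\nu=r(x^\nu)$. The concentric discs $B_\nu$ of radius $r_\nu$ cover $\mathbb R^2\setminus Z$. On $31B_\nu$ we have $r_\nu/2\le r(x)\le2r_\nu$, so the discs $31B_\nu$ have bounded overlap. Hence there is a partition of unity $\{\chi_\nu\}$ on $\mathbb R^2\setminus Z$ such that $\chi_\nu\ge c$ on $10B_\nu$, $\chi_\nu=0$ outside $11B_\nu$, and $|\nabla\chi_\nu|\le C/r_\nu$.

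Let $I$ be the set of $\nu$ for which $B_\nu$ meets $\Omega$, and partition $\Omega\setminus Z$ into measurable sets $T_\nu\subset B_\nu$, $\nu\in I$. Comparing areas shows that at most $C$ indices in $I$ have $r_\nu$ in any one dyadic interval. Let $\Gamma$ be the set of points near which $f$ is not almost everywhere constant. Summing over the cover, we obtain

$$(19)\qquad \sum_{\nu\in I}r_\nu\le C,\qquad V(f)\le C,\qquad |\{x:\operatorname{dist}(x,\Gamma)\le t\}|\le Ct\quad(t\le1).$$

For the last bound, a disc with $r_\nu\ge t$ contributes $Cr_\nu t$, and for small $t$ the other discs lie within $Ct$ of $Z$.

If $f\ne0$, then $f$ cannot be locally constant on the connected set $\mathbb R^2\setminus Z$. So there is a disc in $\Omega$, centered on the graph of $G$, in which (17) holds with $a_1>0$. We call it an *edge disc*.

In the coordinates (17) attached to $x^\nu$, put

$$t_1=x_1,\qquad t_2=x_2-G(x_1)+G(0).$$

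This change of variables preserves area and is bi-Lipschitz. On $100B_\nu$ the image is a nondecreasing function of $t_2$ with at most one jump. The set $S_\nu=\{|t_1|,|t_2|<2r_\nu\}$ contains $B_\nu$, and $\{|t_1|\le2r_\nu,\ |t_2|\le4r_\nu\}$ lies in $10B_\nu$.

A *cell* $Q$ is a rectangle in the $t$ coordinates, of length $\ell$ in $t_1$ and height $h$ in $t_2$, where $h\le\ell\le r_\nu$ and both $\ell/r_\nu$ and $h/r_\nu$ are powers of two. We write $Q^\pm=Q\pm(0,h)$. A *grid* is a partition of $S_\nu$ into congruent cells, and $\mathcal A_{\ell,h}$ replaces a function by its means on those cells.

## V. DISCRETIZATION AND NOISE MODEL

Let $n=\lceil\sigma^{-3/4}\rceil$. Let $\mathcal T_n$ consist of the real 1-periodic trigonometric polynomials of degree at most $n$ in each variable, restricted to $\Omega$ and extended by zero. As usual, we interpret (2) by dropping the term $\|Y\|^2$. Put $X(g)=[W,\mathcal Rg]$, a centered Gaussian variable of variance $\|\mathcal Rg\|^2$. Up to a constant, (2) is then

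$$(20)\qquad F(g)=\|\mathcal R(g-f)\|^2-2\sigma X(g)+2\gamma N(g).$$

This functional is strictly convex and coercive on $\mathcal T_n$, and $\tilde f_{N,\gamma}$ is its unique minimizer.

For $g$ supported in $[1/8,7/8]^2$, let $P_ng\in\mathcal T_n$ be the periodization of $g*\eta_{1/n}$, restricted to $\Omega$. By the rapid decay of $\eta$,

$$(21)\qquad P_ng=g*\eta_{1/n}+e,\qquad \|e\|_1+\|e\|_\infty+V(e)\le Cn^{-4}\|g\|_1 .$$

In particular, $P_n$ is bounded in each $L^p$ norm and in total variation, and $\|P_ng-g\|_1\le CV(g)/n$. From (8) and (15), for $w$ vanishing outside $\Omega$,

$$(22)\qquad N(P_ng-g)\le Cn^{-1/2}V(g),\qquad |[\mathcal Rw,\mathcal RP_ng]|\le C\|w\|_2\big(\|g\|_{-1}+n^{-4}\|g\|_1\big).$$

We next represent the noise by a function. Let $q$ be a periodic kernel whose Fourier coefficients are given by a smooth even cutoff, equal to one up to degree $n$ and to zero beyond degree $2n$. Then $|q(x)|\le Cn^2(1+n\operatorname{dist}(x,\mathbb Z^2))^{-4}$. Let $\tilde P_n$ be periodic convolution with $q$ on $\Omega$; it is the identity on $\mathcal T_n$. Define

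$$\xi(y)=X\big(q(\cdot-y)\mathbf 1_\Omega\big),\qquad y\in\Omega .$$

Then $X(g)=\langle\xi,g\rangle$ for $g\in\mathcal T_n$, and (8) gives

$$|E\,\xi(x)\xi(y)|\le C\min\big(n,\ \operatorname{dist}(x-y,\mathbb Z^2)^{-1}\big).$$

Let $U=\sup_{g\in\mathcal T_n}X(g)/\|\mathcal Rg\|$. Its square is chi-square with $(2n+1)^2$ degrees of freedom.

We claim that, with probability at least $1-\sigma^{11}$,

$$(23)\qquad \sigma U\le1,\qquad\|\xi\|_\infty\le CLn^{1/2},\qquad|\langle\xi,f-P_nf\rangle|\le\sigma^{1/2},$$

and

$$(24)\qquad \Big|\int_{Q\cap T}\xi\Big|\le CL\,\ell^{-1/2}|Q|$$

for all the following pairs: $T=\Omega$ and $Q$ a dyadic square of side $\ell\ge\sigma$; or $T=T_\nu$ and $Q$ a cell of a grid of $S_\nu$ with $h\ge\sigma$. We call this the *good event*.

The first bound in (23) is a chi-square tail bound. For the second, $\xi$ is a trigonometric polynomial of degree at most $2n$ with pointwise variance at most $Cn$, and its supremum is controlled by $Cn^2$ point values. For the third, $w=f-P_nf$ satisfies $\|w\|_\infty\le C$ and $\|w\|_1\le C/n$, so the variance is at most $C\|w\|_1^{3/2}\|w\|_\infty^{1/2}\le C\sigma^{9/8}$. By (12), the integral in (24) has variance at most $CL|Q|^2/\ell$. The number of pairs is polynomial in $1/\sigma$, so a union bound proves the claim.

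Now let $\mathcal A_0,\dots,\mathcal A_m$ be the averaging operators of nested partitions of one of the two kinds in (24), with lengths $\ell_{j+1}\ge\ell_j/16$ and $\ell_m\le1/n$. Write

$$g=\mathcal A_0g+\sum_{j<m}\mathcal A_{j+1}(g-\mathcal A_jg)+(g-\mathcal A_mg).$$

We apply (23) to the last term and (24) to the others. On the good event this gives, for all $g$ at once,

$$(25)\qquad \Big|\int_T\xi g\Big|\le CL\Big(\ell_0^{-1/2}\|g\|_1+\sum_{j=0}^m\ell_j^{-1/2}\|g-\mathcal A_jg\|_1\Big),$$

where the norms are taken over $\Omega$ or $S_\nu$. For dyadic squares, (3) gives $\|g-\mathcal A_jg\|_1\le C\ell_j^{1/2}J(g)$. Hence, by (11), every $g$ vanishing outside $\Omega$ satisfies

$$(26)\qquad |\langle\xi,g\rangle|\le CL^2J(g).$$

## VI. FIRST DIFFERENCES NEAR AN EDGE

This section is deterministic. Let $w$ be bounded and vanish outside $\Omega$, with $J(w)<\infty$, and let $v=w-f$. Write $\delta w=w(x)-w(y)$, and put $z_\nu(x,y)=\operatorname{sign}(t_2(x)-t_2(y))$ in the coordinates of $B_\nu$. We define

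$$D_\nu(w)=\iint_{|x-y|<20r_\nu}\chi_\nu(x)\,\frac{|\delta w|-z_\nu\,\delta w}{|x-y|^{5/2}}\,dx\,dy\ \ge0,$$

$$D(w)=\sum_{\nu\in I}D_\nu(w),\qquad M(w)=\sum_{\nu\in I}r_\nu^{-1/2}\int_{S_\nu}|w-f| .$$

Thus $D_\nu$ measures the failure of $w$ to increase with $t_2$, and $M(w)\ge\|v\|_1$. We first show that

$$(27)\qquad D(w)\le J(w)-J(f)+C_0M(w).$$

Insert $\sum_\nu\chi_\nu(x)=1$ into $J(w)-J(f)$, and split each integral at $|x-y|=20r_\nu$. If $\chi_\nu(x)>0$ and $|x-y|\ge20r_\nu$, then $|x-y|\ge\max(r(x),r(y)/2)$. Since $|\delta w|-|\delta f|\ge-|v(x)|-|v(y)|$, the far parts together are at least $-C\int|v|\,r^{-1/2}\ge-CM(w)$.

In the near part we have $|\delta f|=z_\nu\,\delta f$, so that part equals

$$D_\nu(w)+\iint_{|x-y|<20r_\nu}\chi_\nu(x)\frac{z_\nu\,\delta v}{|x-y|^{5/2}}\,dx\,dy .$$

The last integral converges absolutely. Because $z_\nu$ is antisymmetric, it equals $\lim_{\epsilon\to0}\int vp_\epsilon$, where

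$$p_\epsilon(x)=\int_{\epsilon<|x-y|<20r_\nu}\big(2\chi_\nu(x)+[\chi_\nu(y)-\chi_\nu(x)]\big)\frac{z_\nu(x,y)}{|x-y|^{5/2}}\,dy .$$

The bracket contributes at most $Cr_\nu^{-1/2}$, by the Lipschitz bound on $\chi_\nu$. For the other term, put $y=x+h$ and compare $z_\nu$ with $-\operatorname{sign}(h_2-G'(x_1)h_1)$. The latter is odd in $h$ and contributes zero. For each $h_1$, the two signs differ only for $h_2$ in an interval of length at most $|h_1|\operatorname{osc}(|h_1|)$. Since $|h|^{-5/2}\le|h_1|^{-5/2}$, condition (18) bounds this contribution by $8A$.

Hence $|p_\epsilon|\le Cr_\nu^{-1/2}\mathbf 1_{31B_\nu}$. Summing over $\nu$ and using bounded overlap proves (27).

We draw two consequences from the definition of $D$. For a cell $Q$, let

$$e(Q)=\frac1{|Q|}\int_Q\int_{Q^+}(w(x)-w(y))^+\,dy\,dx .$$

On $Q\times Q^+$ we have $z_\nu=-1$ and $|x-y|\le C\ell$. So for any family of disjoint $\ell\times h$ cells with $Q\cup Q^+\subset10B_\nu$,

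$$(28)\qquad \sum_Qe(Q)\le C\ell^{3/2}h^{-1}D_\nu(w).$$

Jensen's inequality and the identity $|a|=2a^+-a$ give

$$(29)\qquad \max\Big(\int_Q|w-w_{Q^+}|,\ \int_{Q^+}|w-w_Q|\Big)\le2e(Q)+|Q|\,(w_{Q^+}-w_Q).$$

The first consequence is that long thin cells approximate $v$ well. If $|w|\le1$, then for every grid,

$$(30)\qquad \|v-\mathcal A_{\ell,h}v\|_{L^1(S_\nu)}\le C\big(r_\nu h+\ell^{3/2}h^{-1}D_\nu(w)\big).$$

To see this, use $\int_Q|w-w_Q|\le2\int_Q|w-w_{Q^+}|$ and sum (29) over the grid. The last term of (29) telescopes to at most $2\ell h$ in each of the $4r_\nu/\ell$ columns. Moreover, $f$ is constant on every cell outside a single row, so $\|f-\mathcal A_{\ell,h}f\|_{L^1(S_\nu)}\le Cr_\nu h$.

The second consequence is a stability estimate. If $\|v\|_\infty\le\sigma^{-3}$, then for each $\epsilon>0$,

$$(31)\qquad M(w)\le\epsilon D(w)+C_\epsilon L^{3/2}\big(\|\mathcal Rv\|+\sigma\big).$$

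The indices with $r_\nu<\sigma^3$ contribute at most $C\sigma^{-3}\sum r_\nu^{3/2}\le C\sigma$ to $M(w)$. There are at most $CL$ other indices. For each of them, cover $S_\nu$ by a lattice of square cells of side $h$, shifted in $t_2$ so that the edge is a lattice line.

Pair each cell $Q$ with its vertical neighbor $Q'$ on the side away from the edge. Then $f$ has the same constant value on $Q$ and $Q'$. Applying (29) to this pair, and then (28), we find

$$\int_{S_\nu}|v|\le Ch^{1/2}D_\nu(w)+\sum_Q\Big(\Big|\int_Qv\Big|+2\Big|\int_{Q'}v\Big|\Big).$$

Fix $h/r_\nu$ so that the first term is at most $\epsilon r_\nu^{1/2}D_\nu(w)$. The number of cells then depends only on $\epsilon$ and $A$.

For one cell, let $g=\mathbf 1_Q*\varrho_{\sigma^4}$. Since $V(\mathbf 1_Q)\le Cr_\nu$, we have $\|g-\mathbf 1_Q\|_1\le Cr_\nu\sigma^4$. Summing (9) over dyadic shells gives $\int|\omega||\hat g|^2\le Cr_\nu L$. By (8),

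$$\Big|\int_Qv\Big|\le C(r_\nu L)^{1/2}\|\mathcal Rv\|+Cr_\nu\sigma .$$

Multiplying by $r_\nu^{-1/2}$ and summing proves (31).

## VII. ERROR ESTIMATES

We now prove (4). Let

$$\ell_*=(\sigma L)^{1/2},\qquad\gamma=\ell_*^{3/2},\qquad u=\tilde f_{J,\gamma},\qquad v=u-f .$$

We begin with a crude bound. The inequality $F(u)\le F(0)$ gives $2\gamma J(u)\le(\|\mathcal Rf\|+\sigma U)^2$. Since $\|u\|_\infty\le Cn^2\|u\|_1$, (11) yields

$$\|v\|_\infty\le C\sigma^{-9/4}(1+\sigma U)^2 .$$

Hence $E\|v\|_\infty^4\le C\sigma^{-9}$. By the Cauchy–Schwarz inequality, the complement of the good event contributes at most $C\sigma$ to $E\|v\|_2^2$. From now on we work on the good event, where $\|v\|_\infty\le\sigma^{-3}$.

Convolution with a probability density does not increase $J$. So (10), (15), and (21) give $J(P_nf)\le J(f)+Cn^{-4}$ and $\|\mathcal R(P_nf-f)\|\le C/n$. Together with $F(u)\le F(P_nf)$ and (23), this gives

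$$(32)\qquad \tfrac12\|\mathcal Rv\|^2+\gamma\big(J(u)-J(f)\big)\le\sigma\langle\xi,v\rangle+C\gamma^2 .$$

Let $\bar u$ be $u$ truncated to $[-1,1]$, and put $u^\circ=u-\bar u$ and $\bar v=\bar u-f$. Both $\bar u$ and $u^\circ$ are nondecreasing functions of $u$, so $J(u)=J(\bar u)+J(u^\circ)$. Also $|\bar v|\le|v|$. Define

$$\Theta=J(u)-J(f)+C_0M(u).$$

Applying (27) to $u$ and to $\bar u$, we obtain

$$(33)\qquad D(u)\le\Theta,\qquad D(\bar u)+J(u^\circ)\le\Theta .$$

We split the noise term as $\sigma\langle\xi,v\rangle=\Sigma_1+\Sigma_2+\Sigma_3$, where

$$\Sigma_1=\sigma\langle\xi,u^\circ\rangle,\qquad\Sigma_2=\sigma\sum_{r_\nu<\ell_*}\int_{T_\nu}\xi\bar v,\qquad\Sigma_3=\sigma\sum_{r_\nu\ge\ell_*}\int_{T_\nu}\xi\bar v .$$

For $\Sigma_1$, (26) and (33) give $|\Sigma_1|\le C\sigma L^2\Theta\le\gamma\Theta/4$.

For $\Sigma_2$, the sets involved have total area at most $C\ell_*^2$. By (23),

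$$|\Sigma_2|\le C\sigma Ln^{1/2}\ell_*^2=C\gamma^2\ell_*n^{1/2}\le\gamma^2 .$$

For $\Sigma_3$, let $K\ge1$ be a constant to be chosen. On each $S_\nu$ we use the nested grids

$$\ell_j=16^{-j}\ell_0,\qquad h_j=8^{-j}h_0,\qquad\ell_*/2<\ell_0\le\ell_*,\qquad K\gamma\le h_0<2K\gamma,$$

and we stop at the first $m$ with $\ell_m\le1/n$. Then $16^m\le C\sigma^{-1/4}L^{1/2}$. It follows that $\sigma\le h_j\le\ell_j$ for all $j\le m$ when $\sigma$ is small, so (25) and (30) apply. Since $\sigma L\ell_j^{-1/2}\le C4^j\gamma$ and $\ell_j^{3/2}h_j^{-1}\le8^{-j}/K$, they give

$$\sigma\Big|\int_{T_\nu}\xi\bar v\Big|\le C\gamma\int_{S_\nu}|\bar v|+C\gamma\sum_{j\ge0}2^{-j}\big(Kr_\nu\gamma+K^{-1}D_\nu(\bar u)\big),$$

with $C$ independent of $K$. We sum over $\nu$, use (19) and (33), and fix $K$ large. The result is

$$|\Sigma_3|\le C\gamma M(u)+\gamma\Theta/4+C\gamma^2 .$$

Substituting the three bounds into (32), we have

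$$\|\mathcal Rv\|^2+\gamma\Theta\le C\gamma M(u)+C\gamma^2 .$$

By (31) and (33), $M(u)\le\epsilon\Theta+C_\epsilon L^{3/2}(\|\mathcal Rv\|+\sigma)$. For a small fixed $\epsilon$, the term in $\Theta$ is absorbed on the left, and we conclude that

$$(34)\qquad \|\mathcal Rv\|\le C\gamma L^{3/2},\qquad \Theta+M(u)\le C\gamma L^3 .$$

It remains to pass to the $L^2$ norm. Since $\tilde P_nu=u$,

$$v=\tilde P_n\bar v+\tilde P_nu^\circ+(\tilde P_nf-f).$$

The first term satisfies $\|\tilde P_n\bar v\|_2^2\le C\|\bar v\|_2^2\le CM(u)$. For the second, Young's inequality, (11), and (33) give

$$\|\tilde P_nu^\circ\|_2\le\|q\|_{L^{4/3}(\Omega)}\|u^\circ\|_{4/3}\le Cn^{1/2}\Theta .$$

The third has squared norm at most $C/n$, because $\|f(\cdot+h)-f\|_2^2\le C|h|$. By (34),

$$\|v\|_2^2\le C\big(\gamma L^3+n\gamma^2L^6+n^{-1}\big)\le C\sigma^{3/4}L^{15/2}.$$

All constants are uniform over $\mathcal E(A)$, so (4) is proved.

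## VIII. A LOWER BOUND FOR ALL METHODS

To prove (5), start from the square $[3/8,5/8]^2$, with its corners as junctions. Let $\ell=(\sigma^2/L)^{1/4}$, and choose $m\asymp1/\ell$ disjoint intervals of length $\ell$ in the middle half of one side. Over each interval place an outward bump $Q_j$ of height $\ell^{3/2}$, obtained by rescaling a fixed smooth, compactly supported profile. For $\tau\in\{0,1\}^m$, let $f_\tau$ be the indicator of the square together with the bumps for which $\tau_j=1$.

The perturbed side satisfies $\operatorname{osc}(t)\le C\min(\ell^{1/2},\ell^{-1/2}t)$. The integral in (18) is therefore bounded by an absolute constant, and every $f_\tau$ lies in $\mathcal E(A)$ once $A$ is large enough. By (8) and (12),

$$|Q_j|\asymp\ell^{5/2},\qquad\|\mathcal R\mathbf 1_{Q_j}\|^2\le C\ell^4L=C\sigma^2 .$$

Thus, even if the other coordinates of $\tau$ are known, every test of $\tau_j=0$ against $\tau_j=1$ has average error probability at least $c$.

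An estimator defines such a test, by comparing its mean on $Q_j$ with $1/2$. When the test errs, the squared error on $Q_j$ is at least $|Q_j|/4$. Averaging over $\tau$ and summing over $j$, the risk is at least $cm\ell^{5/2}\ge c\ell^{3/2}$. This is (5).

## IX. LOWER BOUNDS FOR OTHER SEMINORMS

Let $N$ be one of the seminorms (14), and let $f\in\mathcal E(A)$ be nonzero. To prove (6), we show that blurring lowers $N$ at $f$, that it also lowers $N$ near $f$, and that $\gamma$ is too large for the minimizer to ignore this gain.

We first check that, for $N^w$, $N^a$, and $N^d$ and all large $k$,

$$(35)\qquad \sum_{k'\ge k}N_{k'}(f)\ge c\,2^{-k/2}.$$

We have $|\nabla\Pi_kf|\le C2^k$, whereas $f$ jumps by $a_1$ in an edge disc. Comparing values at the points $(x_1,G(x_1)\pm t)$ for $0<t<c2^{-k}$ gives $\|f-\Pi_kf\|_2^2\ge c2^{-k}$. Since $|\langle f,\psi_\lambda\rangle|\le C2^{-|\lambda|}$, this squared norm is at most $C2^{-k/2}\sum_{k'\ge k}N^w_{k'}(f)$. This proves (35) for $N^w$. The argument is uniform over rigid motions of $f$, so it also covers $N^a$.

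For $N^d$, take a small step $h$ with $h_2\ge2|h_1|$. In the middle of the edge disc, the second difference of $f$ equals $-a_1$ wherever $0<x_2-G(x_1)<h_2/2$. This set has area at least $c|h|$, and (35) follows.

Next, for small $H=2^{-k}$, define

$$\zeta=\begin{cases}\Pi_kf-f,&N=N^w,\\ f*\varrho_H-f,&\text{otherwise.}\end{cases}$$

The function $\zeta$ is bounded and vanishes at distance more than $CH$ from $\Gamma$. We claim that

$$(36)\qquad \|\zeta\|_1\le CH,\qquad V(\zeta)\le C,\qquad\|\zeta\|_{-1}\le CH^{3/2},\qquad N(f+\zeta)\le N(f)-c_1H^{1/2}.$$

The first two bounds follow from (19). The third follows from (10) or (13), since $f$ has at most $C2^{k'}$ nonzero wavelet coefficients at level $k'$. For $N^w$, the fourth is (35).

For $N^a$ and $N^d$, convolution with $\varrho_H$ increases none of the $N_{k'}$. Since $\|\nabla^2(f*\varrho_H)\|_1\le C/H$, (16) and (35) give, for every large $k_1$,

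$$N(f)-N(f*\varrho_H)\ge c\,2^{-k_1/2}-C2^{-3k_1/2}/H .$$

We take $2^{-k_1}$ to be a small fixed multiple of $H$. The last two seminorms in (14) inherit the bound, because $J(f*\varrho_H)\le J(f)$.

The gain in (36) persists near $f$. Let $u\in\mathcal T_n$ and $v=u-f$. For real numbers,

$$\big|\,|a+b+b'|-|a+b|-|a+b'|+|a|\,\big|\le2\min(|b|,|b'|).$$

We apply this to each linear expression in $N$, with $a,b,b'$ its values at $f,v,\zeta$. Let $K\ge1$. By (15) and (36), the levels with $2^{k'}H\notin[1/K,K]$ contribute at most $2\sum N_{k'}(\zeta)\le CK^{-1/2}H^{1/2}$.

At the other levels, an expression that does not vanish at $\zeta$ involves only points within $CKH$ of $\Gamma$. By (15), (19), and the Cauchy–Schwarz inequality, these levels contribute at most $C_K\|v\|_2$. Using (22) as well, we get

$$N(u+P_n\zeta)-N(u)\le-c_1H^{1/2}+CK^{-1/2}H^{1/2}+C_K\|v\|_2+Cn^{-1/2}.$$

Fix $K$ large. Then there is a $c_2>0$ such that, when $nH$ is large,

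$$(37)\qquad \|v\|_2^2\le c_2H\quad\Longrightarrow\quad N(u+P_n\zeta)-N(u)\le-\tfrac12c_1H^{1/2}.$$

We now let $u=\tilde f_{N,\gamma}$ and bound $\gamma$ from below. Choose a dyadic $H_0\asymp\sigma^{2/3}$, and consider the functions $g=H_0\sum\pm\psi_\lambda$, where the sum runs over the wavelets of scale $H_0$ supported in $[1/4,3/4]^2$. For every choice of signs, (13) and (15) give

$$\|g\|_2\le C,\qquad\|g\|_{-1}\le CH_0,\qquad N(P_ng)\le CH_0^{-1/2}.$$

Since $nH_0\to\infty$, scaling in (8) and (21) give $\|\mathcal RP_n\psi_\lambda\|\ge cH_0^{1/2}$. Therefore

$$\max_{\pm}X(P_ng)=H_0\sum_\lambda|X(P_n\psi_\lambda)|$$

has mean at least $cH_0^{-1/2}$. By the Gaussian Poincaré inequality and (22), its variance is at most $\max_\pm\|\mathcal RP_ng\|^2\le CH_0$. So it exceeds half its mean with probability tending to one.

For the maximizing signs, we let $t\downarrow0$ in $F(u+tP_ng)\ge F(u)$ and obtain

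$$c\,\sigma H_0^{-1/2}\le[\mathcal Rv,\mathcal RP_ng]+\gamma N(P_ng)\le CH_0\|v\|_2+C\gamma H_0^{-1/2}.$$

Hence there is a $c_3>0$ such that, on this event and for every $\gamma$,

$$(38)\qquad \|v\|_2\le c_3\quad\Longrightarrow\quad\gamma\ge c_3\sigma .$$

Finally, choose a dyadic $H$ with $a\sigma^{2/3}/2<H\le a\sigma^{2/3}$, where $a$ is a small constant. By (22) and (36), $\|\mathcal RP_n\zeta\|^2\le CH^2$. Since $\zeta$ is deterministic, $|X(P_n\zeta)|\le H^{3/4}$ with probability tending to one. Neither of our two events depends on $\gamma$.

Suppose that both events occur and that $\|v\|_2^2\le c_2H$ for some $\gamma$. Then (22), (37), and (38) give

$$0\le F(u+P_n\zeta)-F(u)\le CH^2+2\sigma H^{3/4}-c_1c_3\sigma H^{1/2},$$

with $C$ independent of $a$. But $H^2\le a^{3/2}\sigma H^{1/2}$, so the right side is negative when $a$ and $\sigma$ are small. This contradiction proves (6).

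## X. TRANSLATION-ROTATION AVERAGING

For a rigid motion $\theta$, let $\psi^\theta_\lambda=\psi_\lambda\circ\theta^{-1}$. Let $\Lambda$ be the Fourier multiplier $|\omega|$. By (8), the normalized vaguelette coefficient $y_\lambda^\theta=[Y,\mathcal R\Lambda\psi_\lambda^\theta]$ is Gaussian with mean $f_\lambda^\theta=\langle f,\psi_\lambda^\theta\rangle$ and standard deviation $\tau_{k,i}\asymp\sigma2^{k/2}$. Moreover,

$$(39)\qquad |f_\lambda^\theta|\le C_12^{-k},\qquad\operatorname{Cov}\big(y_\lambda^\theta,X(g)\big)=\sigma\langle\psi_\lambda^\theta,g\rangle .$$

We define $\Phi^\theta_{k_0,l}$ and its coefficient $y_l^\theta$ in the same way.

Let $s_{k,i}$ be odd, nondecreasing functions with $|s_{k,i}(t)|\le|t|$, all but finitely many of them zero. They may depend on $f$ and $\sigma$ but not on the data. Soft and hard thresholding are examples. For any probability measure $\mu$ on the rigid motions, put

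$$\tilde f_{\rm av}=\int\Big(\sum_ly_l^\theta\,\Phi_{k_0,l}^\theta+\sum_{|\lambda|\ge k_0}s_{k,i}(y_\lambda^\theta)\,\psi_\lambda^\theta\Big)\,d\mu(\theta)\quad\text{on }\Omega .$$

To prove (7), let $h=(a\sigma^2L)^{1/3}$, with $a$ a small constant to be chosen. We show that either the squared bias or the variance is at least $ch$. Until $a$ is chosen, no constant depends on it.

We need three facts about the mean response $m(x)=E\,s(x+\tau z)$ of a rule, where $z$ is standard normal:

$$(40)\qquad 0\le m'(x)\le1+\frac{|x|}\tau,\qquad|m(x)|\le2|x|,\qquad m'(x_*)^2\le e^{(x-x_*)^2/\tau^2}m'(x)\,m'(2x_*-x).$$

The first follows from monotonicity and the formula $m'(x)=\tau^{-1}E[z\,s(x+\tau z)]$. The second follows from the first and $m(0)=0$ when $|x|\le\tau$, and from $|m(x)|\le|x|+\tau$ otherwise. For the third, write $m'(x)=\int\varphi_\tau(t-x)\,ds(t)$, where $\varphi_\tau$ is the $N(0,\tau^2)$ density, and apply the Cauchy–Schwarz inequality with the positive measure $ds$.

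We begin with the bias. In the coordinates of an edge disc, fix a nonzero $C^1$ function $g$ supported in $\{|x|<1,\ |x_2|>|x_1|\}$ that is odd in $x_2$ and nonnegative for $x_2>0$. Choose at least $c/h$ points $p$ on the edge such that the functions $g_p=g((\cdot-p)/h)$ have disjoint supports inside the disc. Because $|G'|\le1$, we have $\langle f,g_p\rangle=c_4h^2$ with $c_4>0$.

If $|\langle E\tilde f_{\rm av},g_p\rangle|\le c_4h^2/2$ for every $p$, then Bessel's inequality gives $\|E\tilde f_{\rm av}-f\|_{L^2(\Omega)}^2\ge ch$, and we are done. So suppose this fails for some $p$. Both $g$ and the wavelets are Lipschitz and have mean zero. Hence, uniformly in $\theta$,

$$\sum_{|\lambda|=k}2^{-k}|\langle\psi_\lambda^\theta,g_p\rangle|\le Ch^2\min\big(2^kh,\,(2^kh)^{-1}\big).$$

The scaling functions contribute at most $Ch^3$ to $\langle E\tilde f_{\rm av},g_p\rangle$. Let $b_k$ be the supremum of $2^k|m_{k,i}(x)|$ over $i$ and $|x|\le C_12^{-k}$. Then $b_k\le2C_1$, and

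$$\sum_kb_k\min\big(2^kh,\,(2^kh)^{-1}\big)\ge c .$$

It follows that $b_k\ge c$ for some $k$ with $2^k\asymp1/h$. By the mean value theorem, $m'_{k,i}(x_*)\ge c$ for some $i$ and some $|x_*|\le C_12^{-k}$.

At this level, $2^{-k}/\tau_{k,i}\le C(aL)^{1/2}$. So (40) gives

$$(41)\qquad m_{k,i}'(x)\ge\frac{c\,e^{-CaL}}{1+C(aL)^{1/2}}\ge\sigma^{1/6}\qquad\text{for all }|x|\le C_12^{-k},$$

once $a$ is fixed small enough. Thus a rule that responds to the edge must pass some noise everywhere. It remains to show that averaging cannot cancel this noise.

Partition $\Omega$ into squares $Q$ whose side is a small fixed multiple of $2^{-k}$, and put $e_Q=|Q|^{-1/2}\mathbf 1_Q$. By Poincaré's inequality, $\sum_Q\langle\psi_\lambda^\theta,e_Q\rangle^2\ge1/2$ for each wavelet of level $k$ supported in $\Omega$. For every $\theta$ there are at least $c4^k$ such wavelets of type $i$.

By Gaussian integration by parts and (39), a wavelet of any level and type contributes

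$$\sigma\int m'(f_\lambda^\theta)\,\langle\psi_\lambda^\theta,e_Q\rangle^2\,d\mu(\theta)\ \ge0$$

to $\operatorname{Cov}(\langle\tilde f_{\rm av},e_Q\rangle,X(e_Q))$, where $m$ is the mean response of its rule. The same holds for the scaling functions, with $m'=1$. All the terms have the same sign, so we may keep only those covered by (41):

$$\sum_Q\operatorname{Cov}\big(\langle\tilde f_{\rm av},e_Q\rangle,X(e_Q)\big)\ge c\,\sigma^{7/6}4^k .$$

On the other hand, (8) gives $\sum_Q\operatorname{Var}X(e_Q)\le C2^k$. The Cauchy–Schwarz and Bessel inequalities now yield

$$E\|\tilde f_{\rm av}-E\tilde f_{\rm av}\|_{L^2(\Omega)}^2\ge c\,\sigma^{7/3}8^k\ge c\,\sigma^{1/3}/L\ge h .$$

This proves (7).

The order in (7) is attained without averaging. Use soft thresholds $3L^{1/2}\tau_{k,i}$ for $2^k\le1/\sigma$, and discard the finer levels. By the scalar risk bound in [16, Section IX], a retained coefficient has risk at most $C\min(\langle f,\psi_\lambda\rangle^2,L\tau_{k,i}^2)+C\sigma^{9/2}\tau_{k,i}^2$. At level $k$ the image has at most $C2^k$ nonzero coefficients, each of size at most $C2^{-k}$. The total risk is therefore at most

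$$C\sum_k2^k\min\big(4^{-k},\,L\sigma^22^k\big)+C\sigma\le C(\sigma^2L)^{1/3}.$$
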